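# On Gaussian domination and approximation of martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a locally square integrable martingale in $\mathbb R^d$. We consider a combination of its optional and predictable quadratic variations in which jumps longer than $a$ receive extra weight. If this matrix is bounded by the identity, then $M$ is dominated in convex order by $1+a$ times a standard Gaussian vector, whatever the dimension. For log-convex functions the domination also holds on the event where the bound is met.

Together with a Wright–Fisher embedding, this yields one Gaussian coupling whose relative error is small in every norm. The coupling requires that $\langle M\rangle$ be close to the identity in operator norm, and that a Lindeberg condition hold, in both optional and predictable form, at the level $(\log d)^{-1/2}$. This level is sharp. For normalized sums of $n\ge d$ martingale differences of length $O(\sqrt d)$ with unit conditional covariance, the relative error is $O(\sqrt{d/n}\,\log n)$, which is optimal up to the logarithm.

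*Keywords:* Locally square integrable martingale; Convex order; Gaussian concentration; Lindeberg condition; Yurinskii coupling; Fleming–Viot process

## 1. Introduction

Tail bounds are often needed for many martingales at once, for instance to control the norm of a score vector or to construct a confidence band. In such problems one would like to replace a vector martingale by a Gaussian vector without paying for the dimension.

For a continuous local martingale $M$ in $\mathbb R^d$ this is easy. Write $Z$ for a standard Gaussian vector, and order symmetric matrices as quadratic forms. Suppose that $\langle M\rangle_\tau\le I$. Adding to $M_\tau$ a conditionally Gaussian vector with covariance $I-\langle M\rangle_\tau$ produces a vector distributed exactly as $Z$. Hence
$$Ef(M_\tau)\le Ef(Z)\quad\text{for all convex } f. \tag{1.1}$$
If $\langle M\rangle_\tau$ is also close to $I$, the added vector is small compared with $Z$ in every norm.

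For martingales with jumps, the classical counterparts of (1.1) concern exponential functions in dimension one. Barlow et al. (1986) obtained the sub-Gaussian tail bound with $[M]+\langle M^{\mathrm d}\rangle$ as variance, and Delyon (2009) obtained it in discrete time with $\frac13([M]+2\langle M\rangle)$. Dzhaparidze and van Zanten (2001) proved a Bernstein inequality for unbounded jumps by adding to $\langle M\rangle$ the squares of the jumps that exceed a level $a$. They deduced that the bound for continuous martingales holds in the limit under Lindeberg's condition. We show that a truncation of this kind recovers both properties of continuous martingales described above.

In discrete time our first result reads as follows. Let $M_n=\xi_1+\dots+\xi_n$ be a square integrable martingale in $\mathbb R^d$, write $E_{i-1}$ for expectation given the past, and put
$$L^a_n=\sum_{i\le n}\big(\xi_i\xi_i^\top1_{\{|\xi_i|>a\}}+E_{i-1}\xi_i\xi_i^\top1_{\{|\xi_i|>a\}}\big),$$
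$$H^a_n=\frac13\sum_{i\le n}\big(\xi_i\xi_i^\top1_{\{|\xi_i|\le a\}}+2E_{i-1}\xi_i\xi_i^\top1_{\{|\xi_i|\le a\}}\big)+L^a_n .$$
Theorem 3.1 states that $H^a_n\le I$ a.s. implies
$$Ef(M_n)\le Ef((1+a)Z)\quad\text{for all convex } f. \tag{1.2}$$
Without any almost sure bound, it gives for every seminorm $p$ with Lipschitz constant $\sigma$
$$P\Big(\max_{k\le n}p(M_k)>(1+a)(Ep(Z)+\sigma z),\ H^a_n\le I\Big)\le e^{-z^2/2}. \tag{1.3}$$
For $a=0$ this is the Gaussian concentration inequality, with its usual constants, under the condition of Barlow et al. For $a>0$ our $H^a$ differs from the process of Dzhaparidze and van Zanten, who count small jumps only predictably and obtain a Poisson-type tail. The weights $\frac13$ and $\frac23$ are the only ones summing to one for which (1.2) can hold with a factor tending to one (Proposition 6.1).

Up to a constant factor, (1.2) follows from known results, since the scalar inequalities show that $M_n$ is a sub-Gaussian vector. Talagrand's (1987) theorem then compares norms, and van Handel (2025) compares all convex functions. The preprint arXiv:2612.49174, Corollary 2.4, gives the constant $\pi/\sqrt2$. A single random sign shows that this route cannot give a constant below $\sqrt{\pi/2}$. The convex comparisons of Klein et al. (2006) and Arnaudon et al. (2008) restrict the characteristics at every instant, whereas we restrict only their totals.

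Our second result, Theorem 5.1, is an approximation. Suppose that $\langle M\rangle_n-I$ and $L^a_n$ have operator norm at most $\varepsilon$, and that $\theta=\varepsilon+a\sqrt{\log(4d/\delta)}\le1$. We construct a standard Gaussian $G$ such that, off an event of probability at most $\delta$, the error $M_n-G$ obeys the Gaussian concentration bounds for $C\sqrt\theta\,Z$ in every seminorm. If the variance accumulates regularly in time, $\sqrt\theta$ improves to $\theta$, up to logarithms. This gives a Lindeberg theorem for arbitrary norms in arbitrary dimension (Corollary 5.3).

The established tool for such approximations is Yurinskii's coupling, developed for martingales and $\ell^p$ norms by Cattaneo et al. (2025). Consider the maximum norm of a normalized sum of $n\ge d$ differences with bounded coordinates and $\langle M\rangle_n=I$. Up to logarithms, their general bound is of order $(d^2/n)^{1/6}$. Ours is of order $(d/n)^{1/4}$, and of order $(d/n)^{1/2}$ if the conditional covariances are constant. The admissible dimension thus grows from about $\sqrt n$ to about $n$, beyond which accurate coupling is in general impossible.

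For i.i.d. sums in the Euclidean norm, the relative rate $\sqrt{d/n}$ was obtained up to logarithms by Zhai (2018) and Eldan et al. (2020), and without them by Bonis (2020). Approximating only the probabilities of rectangles is a different problem, in which much larger $d$ is allowed; see Su and Sun (2026).

We work with càdlàg martingales and use the notation of Jacod and Shiryaev (1987). Section 2 contains the analytic lemmas and Section 3 the domination theorem. Section 4 describes the embedding, which Section 5 applies to the approximation problem. Section 6 concerns sharpness. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

## 2. Gaussian smoothing

Let $f:\mathbb R^d\to\mathbb R$ be convex with at most exponential growth. For a matrix $R\ge0$ put
$$u(y,R)=Ef(y+R^{1/2}Z).$$
By Jensen's inequality, $u(y,R)\ge f(y)$ and $u$ increases with $R$. For positive definite $R$ the function $u$ is smooth. Its derivative in $R$ in the direction $S$ is $\frac12\operatorname{tr}(S\nabla^2u)$, where $\nabla$ refers to $y$. If $f$ is log-convex, so is $u(\cdot,R)$, and then
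$$-u-\nabla u\cdot x\le\frac{(\nabla u\cdot x)^2}{4u}\le\frac14\,x^\top\nabla^2u\,x\qquad(x\in\mathbb R^d). \tag{2.1}$$

The first lemma is a second-order expansion without remainder. The jump $x$ is paid for by removing part of the covariance. In both lemmas $R$ is positive definite, and $u,\nabla u,\nabla^2u$ without arguments are evaluated at $(y,R)$.

**Lemma 2.1.** (i) *If $xx^\top\le R$, then*
$$u(y+x,R-xx^\top)\le u+\nabla u\cdot x+\tfrac13\,x^\top\nabla^2u\,x.$$
(ii) *If $xx^\top\le qR$ with $0<q\le1$, then*
$$u(y+x,R-\tfrac13xx^\top)\le u+\nabla u\cdot x+\big(\tfrac13+\tfrac q8\big)\,x^\top\nabla^2u\,x.$$

**Proof.** Let $(w,v,\gamma)$ be $(1,0,\frac13)$ in case (i) and $(\frac1q,\frac1q-\frac13,\frac13+\frac q8)$ in case (ii). The function $h(s)=u(y+sx,R-wxx^\top)$ is convex on $\mathbb R$. If $h_w$ denotes its convolution with $N(0,w)$, the claim is
$$h_v(1)\le h_w(0)+h_w'(0)+\gamma h_w''(0).$$
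This is an equality for affine $h$. Up to affine terms, a convex function is a mixture of the functions $s\mapsto(s+z)^+$, so it suffices to treat these.

Let $n_w$ and $\Phi_w$ be the density and distribution function of $N(0,w)$, and let $g_w(z)=z\Phi_w(z)+wn_w(z)$, with $g_0(z)=z^+$. We must show that
$$F(z)=g_v(z+1)-g_w(z)-\Phi_w(z)-\gamma n_w(z)\le0 .$$
Since $F$ vanishes at $\pm\infty$, it is enough that $F(z)/(z+1)$ be nondecreasing on each side of $-1$. Its derivative has the sign of
$$(z+1)F'(z)-F(z)=n_w(z)\Big[w-z-1+\gamma\Big(1+\frac{z(z+1)}w\Big)\Big]-v\,n_v(z+1). \tag{2.2}$$
In case (i) the last term is absent and the bracket equals $(z-1)^2/3$. This proves (i).

In case (ii) put $\lambda=-qz$, $\rho=(1-q/3)^{-1/2}$ and $t=3-\rho(3-\lambda)$. Dividing (2.2) by $wn_w(z)$ gives
$$D=1+\lambda-q+\gamma(\lambda^2-q\lambda+q)-\rho^{-1}e^{t-t^2/6}.$$
We use Delyon's (2009) inequality $e^{t-t^2/6}\le1+t+t^2/3$. It holds because $\log(1+t+t^2/3)-t+t^2/6$ has derivative $t^3/(9+9t+3t^2)$. It yields
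$$D\ge7(1-\rho^{-1})-\frac{(\rho-1)(3-\lambda)^2}3+\frac{q\lambda^2}8-q+\Big(\frac q3+\frac{q^2}8\Big)(1-\lambda).$$
The power series of $1-\rho^{-1}$ and $\rho-1$ in $q$ have nonnegative coefficients. Hence $1-\rho^{-1}\ge q/6+q^2/72$ and, by evaluation at $q=1$, $\rho-1\le q/6+q^2/16$. Substituting, we find
$$D\ge\frac{5q\lambda^2}{72}+q^2\Big(\frac5{144}-\frac{\lambda^2}{48}\Big)\ge0.\qquad\square$$

The second lemma is needed at predictable jump times.

**Lemma 2.2.** *For matrices $S,S'\ge0$ we have*
$$u(y,R+2S+SR^{-1}S)\ge u+\operatorname{tr}(S\nabla^2u).$$
*If $f=e^\varphi$ with $\varphi$ convex and Lipschitz, then*
$$u(y,R+2S+SR^{-1}S+S')\ge u+\operatorname{tr}(S\nabla^2u)+\frac{\nabla u^\top S'\nabla u}{2u}.$$

**Proof.** Let $X\sim N(0,R)$ and $X'\sim N(0,S')$ be independent. The vector $X+SR^{-1}X$ has covariance $R+2S+SR^{-1}S$. Gaussian integration by parts gives $E\,\nabla f(y+X)\cdot SR^{-1}X=\operatorname{tr}(S\nabla^2u)$. The first claim follows by bounding $f$ below by its tangent at $y+X$.

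For the second, bound $\varphi(y+X+SR^{-1}X+X')$ below by the tangent at $y+X$ and integrate over $X'$. With $f$ and $\nabla\varphi$ evaluated at $y+X$, the left-hand side is at least
$$E\,f\exp\big(\nabla\varphi\cdot SR^{-1}X+\tfrac12\nabla\varphi^\top S'\nabla\varphi\big).$$
Now use $e^t\ge1+t$ and the Cauchy–Schwarz bound $E\,f\,\nabla\varphi^\top S'\nabla\varphi\ge\nabla u^\top S'\nabla u/u$. $\square$

## 3. Gaussian domination

From now on $M$ is a locally square integrable martingale in $\mathbb R^d$ with $M_0=0$. Its continuous part is $M^{\mathrm c}$, its jump measure is $\mu$, and $\nu$ is the compensator of $\mu$. For $a\ge0$ define
$$L^a=xx^\top1_{\{|x|>a\}}*(\mu+\nu),\qquad H^a=\langle M^{\mathrm c}\rangle+\tfrac13xx^\top1_{\{|x|\le a\}}*(\mu+2\nu)+L^a .$$
Thus $H^0=[M]+\langle M^{\mathrm d}\rangle$. With $V=\frac13([M]+2\langle M\rangle)$ we have $V\le H^a\le V+L^a$.

For a random vector $X$, an event $A$ and $\eta>0$, we write "$X\preceq\eta Z$ on $A$" if
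$$Ee^{\varphi(X)}1_A\le Ee^{\varphi(\eta Z)}\quad\text{for all convex }\varphi:\mathbb R^d\to\mathbb R .$$
By convexity of $e^\varphi$, the relations $X_i\preceq\eta_iZ$ on $A$ imply $X_1+X_2\preceq(\eta_1+\eta_2)Z$ on $A$.

Let $p$ be sublinear and $\sigma(p)=\max_{|x|\le1}p(x)$. Gaussian concentration states that $Ee^{\lambda(p(Z)-Ep(Z))}\le e^{\lambda^2\sigma(p)^2/2}$ (Boucheron et al., 2013, Theorem 5.5). So $X\preceq\eta Z$ on $A$ implies, by Chernoff's bound,
$$P\big(p(X)>\eta(Ep(Z)+\sigma(p)z),\ A\big)\le e^{-z^2/2}\qquad(z>0). \tag{3.1}$$
For a seminorm we have $\sigma(p)\le\sqrt{\pi/2}\,Ep(Z)$, and integrating (3.1) gives
$$Ep(X)1_A\le3\eta\,Ep(Z). \tag{3.2}$$

**Theorem 3.1.** *Let $\tau$ be a finite stopping time, $a\ge0$ and $s>0$.*

(i) *If $H^a_\tau\le s^2I$ a.s., then $Ef(M_\tau)\le Ef((s+a)Z)$ for every convex $f:\mathbb R^d\to\mathbb R$.*

(ii) *In any case, $M_\tau\preceq(s+a)Z$ on the event $\{H^a_\tau\le s^2I\}$.*

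**Proof.** By scaling we take $s=1$, and we stop $M$ at $\tau$. In case (i), $EM_\tau=0$, so we may subtract an affine minorant and assume $f\ge0$. In case (ii) let $f=e^\varphi$. By monotone approximation we assume that $f$, respectively $\varphi$, is Lipschitz. Let $u$ be as in Section 2.

Put $q=a/(1+a)$ and $b=a(1+a)$, so that $a^2=qb$. Define functions of $x$ by
$$(\alpha,\beta,\gamma)=\big(\tfrac13,\ \tfrac23+\tfrac q2,\ \tfrac13+\tfrac q8\big)\ \text{ if }|x|\le a,\qquad(\alpha,\beta,\gamma)=\big(1,1,\tfrac13\big)\ \text{ if }|x|>a.$$
Fix $c>(1+a)^2$ and let
$$\Lambda=\langle M^{\mathrm c}\rangle+\beta xx^\top*\nu,\qquad R=cI-\Lambda-\alpha xx^\top*\mu .$$
Then $R\ge cI-(1+\frac34q)H^a$. Since $(1+a)^2-(1+\frac34q)\ge b$, we can choose $\kappa>1$ such that $b'=c-\kappa(1+\frac34q)>b$. Let $T=\inf\{t:\|H^a_t\|\ge\kappa\}$, so that $b'I\le R_t\le cI$ for $t<T$. We shall bound
$$Y_t=u(M_t,R_t)1_{\{t<T\}}$$
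by a local martingale starting from $u(0,cI)$.

For $t\le T$ put $R'_t=R_{t-}-\Delta\Lambda_t$. Call $x\in\mathbb R^d$ *admissible* at $t$ if the value $\Delta M_t=x$ would result in $\|H^a_t\|<\kappa$. This property is predictable. For admissible $x$ we have $R'_t-\alpha xx^\top\ge b'I$. Therefore
$$xx^\top\le qR'_t\ \text{ if }|x|\le a,\qquad xx^\top\le R'_t\ \text{ if }|x|>a. \tag{3.3}$$
In case (i), all jumps are a.s. admissible. Define
$$W(t,x)=u(M_{t-}+x,R'_t-\alpha xx^\top)1_{\{x\text{ admissible}\}}-u(M_{t-},R_{t-})-\nabla u(M_{t-},R_{t-})\cdot x,$$
and let $J=\{t:\nu(\{t\}\times\mathbb R^d)>0\}$. In Itô's formula the terms containing $\langle M^{\mathrm c}\rangle$ cancel. With derivatives taken at $(M_-,R_-)$, we obtain for $t\le T$
$$Y_t=u(0,cI)+\int_0^t\nabla u\cdot dM-\tfrac12\big(\beta\,x^\top\nabla^2u\,x\,1_{J^c}\big)*\nu_t+\sum_{r\le t}W(r,\Delta M_r). \tag{3.4}$$
After localization $M_-$ is bounded. Taylor's formula then bounds $|W(r,\Delta M_r)|$ by a constant times $|\Delta M_r|^2+\operatorname{tr}\Delta\Lambda_r$ for $r<T$. At $r=T$ it is bounded by a constant times $1+|\Delta M_T|$. So the last sum has locally integrable variation.

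*Times outside $J$.* Here $R'_r=R_{r-}$ and
$$W(r,x)\le\tfrac12\beta\,x^\top\nabla^2u\,x\quad\text{for }x=\Delta M_r .$$
For admissible $x$ this follows from (3.3), Lemma 2.1 and $\gamma\le\beta/2$. Otherwise we are in case (ii), and it follows from (2.1). Hence these terms, together with the $\nu$-integral in (3.4), are bounded by the local martingale $\frac12(\beta\,x^\top\nabla^2u\,x\,1_{J^c})*(\mu-\nu)$.

*Times in $J$.* The set $J$ is exhausted by a sequence of predictable times. Let $r$ be one of them, work on $\{r\le T\}$, and write $\xi=\Delta M_r$ and $E'$ for expectation given $\mathcal F_{r-}$. Then $E'\xi=0$ and $\Delta\Lambda_r=E'\beta\xi\xi^\top$. Let $\chi$ be the indicator that $\xi$ is admissible. We claim that $E'W(r,\xi)\le0$, that is,
$$E'\,u(M_{r-}+\xi,R'_r-\alpha\xi\xi^\top)\chi\le u(M_{r-},R_{r-}). \tag{3.5}$$
If no $x$ is admissible this is trivial. Otherwise $R'_r$ is positive definite. Put
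$$S=E'\gamma\xi\xi^\top\chi,\qquad S'=\tfrac12E'\xi\xi^\top(1-\chi).$$
At the point $(M_{r-},R'_r)$, use Lemma 2.1 when $\chi=1$ and the first inequality of (2.1) when $\chi=0$. The left-hand side of (3.5) is then at most
$$u+\operatorname{tr}(S\nabla^2u)+\frac{\nabla u^\top S'\nabla u}{2u}\le u\big(M_{r-},\,R'_r+2S+S(R'_r)^{-1}S+S'\big),$$
by Lemma 2.2. In case (i) the terms with $S'$ are absent. By Jensen's inequality,
$$S(R'_r)^{-1}S\le E'\gamma^2\big(\xi^\top(R'_r)^{-1}\xi\big)\xi\xi^\top\chi .$$
We have $2\gamma+q\gamma^2\le\beta$ for $|x|\le a$, and $2\gamma+\gamma^2\le\beta$ for $|x|>a$. Also $\frac12\le\beta$ everywhere. In view of (3.3), this gives $2S+S(R'_r)^{-1}S+S'\le\Delta\Lambda_r$. Since $u$ increases with $R$, (3.5) follows. The sum over $J$ in (3.4) therefore has a nonincreasing compensator.

Thus $Y\ge0$ is bounded by a local martingale starting from $u(0,cI)$, which is consequently a supermartingale. On $\{H^a_\tau\le I\}$ we have $\tau<T$ and $f(M_\tau)\le Y_\tau$. Hence
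$$Ef(M_\tau)1_{\{H^a_\tau\le I\}}\le Ef(\sqrt c\,Z).$$
Let $c\downarrow(1+a)^2$. $\square$

For $d=1$, $a=0$ and $p(x)=\pm x$, assertion (i) below is the inequality of Barlow et al. Assertion (ii) is a dimension-free counterpart of Corollary 3.5 of Dzhaparidze and van Zanten (2001).

**Corollary 3.2.** (i) *For every sublinear $p$, finite stopping time $\tau$, $a\ge0$ and $s,z>0$,*
$$P\Big(\sup_{t\le\tau}p(M_t)>(s+a)(Ep(Z)+\sigma(p)z),\ H^a_\tau\le s^2I\Big)\le e^{-z^2/2}.$$
(ii) *Let $M^n$ be locally square integrable martingales in $\mathbb R^{d_n}$ and $\tau_n$ finite stopping times. Suppose that $\|L^{n,a}_{\tau_n}\|\to0$ in probability for every $a>0$. Then for all sublinear $p_n$ and all $\varepsilon,z>0$,*
$$\limsup_{n\to\infty}P\Big(\sup_{t\le\tau_n}p_n(M^n_t)>(1+\varepsilon)(Ep_n(Z)+\sigma(p_n)z),\ V^n_{\tau_n}\le I\Big)\le e^{-z^2/2}.$$

**Proof.** For (i), apply Theorem 3.1(ii) and Chernoff's bound at the minimum of $\tau$ and the first passage time, recalling that $H^a$ is increasing. For (ii), use $H^a\le V+L^a$ and apply (i) with $s=1+\varepsilon/2$ and $a=\varepsilon/2$. $\square$

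**Remark 3.3.** For a conditionally symmetric martingale in discrete time, one may add $\xi_i\xi_i^\top$ to $\mathcal F_{i-1}$. This preserves the martingale property and makes $\langle M\rangle=[M]$. So $[M]_n\le I$ and $|\xi_i|\le a$ already imply (1.2).

## 4. The Wright–Fisher embedding

To approximate $M$ we shall interpolate its increments by continuous martingales. Embeddings through measure-valued martingales were applied to the central limit theorem by Eldan et al. (2020). We need an embedding whose quadratic variation satisfies Bernstein's moment condition as a matrix.

Let $\pi$ be a probability measure on a compact metric space. The Fleming–Viot process without mutation is a continuous process $(\pi_t)$ of probability measures with $\pi_0=\pi$. For continuous functions $g,h$, the process $\pi_t(g)$ is a martingale and
$$\langle\pi(g),\pi(h)\rangle_t=\int_0^t\big(\pi_s(gh)-\pi_s(g)\pi_s(h)\big)\,ds .$$
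This process exists, and its law depends measurably on $\pi$ (Ethier and Kurtz, 1993, Section 3). On a finite space it is the Wright–Fisher diffusion.

Let $x$ be a continuous $\mathbb R^d$-valued function with $\pi(x)=0$, and put
$$N_t=\pi_t(x),\qquad\Gamma_t=\pi_t(xx^\top)-N_tN_t^\top,\qquad\Sigma=\Gamma_0 .$$
By Itô's formula, $\Gamma_t+\int_0^t\Gamma_s\,ds$ is a martingale. Hence
$$E(\Gamma_t\mid\mathcal F_s)=e^{-(t-s)}\Gamma_s\qquad(s\le t). \tag{4.1}$$
The same computation shows that the variance under $\pi_t$ of any continuous function tends to zero in mean. By martingale convergence, $\pi_t$ therefore converges a.s. to a point mass $\delta_\zeta$, where $\zeta$ has law $\pi$. In particular $N_\infty=x(\zeta)$.

**Lemma 4.1.** *If $|x|\le\rho$, then $Q=\langle N\rangle_\infty$ satisfies $EQ=\Sigma$ and*
$$EQ^k\le k!\,\rho^{2(k-1)}\Sigma\qquad(k\ge1). \tag{4.2}$$

**Proof.** We have $Q=\int_0^\infty\Gamma_t\,dt$, so $EQ=\Sigma$ by (4.1). Also $Q^k\le(\operatorname{tr}Q)^{k-1}Q$ and $\operatorname{tr}\Gamma_t\le\rho^2$. We claim that
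$$E\,\Gamma_{t_1}\prod_{i=2}^k\operatorname{tr}\Gamma_{t_i}\le\rho^{2(k-1)}e^{-\max_it_i}\,\Sigma .$$
If $t_1$ is the largest time, bound all traces by $\rho^2$ and use (4.1). If some other $t_j$ is largest, bound the remaining traces by $\rho^2$, use $E(\operatorname{tr}\Gamma_{t_j}\mid\mathcal F_{t_1})\le\rho^2e^{-(t_j-t_1)}$, and then use (4.1) again. Finally, the integral of $e^{-\max_it_i}$ over $\mathbb R_+^k$ is $k!$. $\square$

## 5. Gaussian approximation

The basic case of the next theorem is $m=0$, in which only terminal quantities are restricted. Larger $m$ exploits regular accumulation of the variance. From here on $C$ denotes absolute constants.

**Theorem 5.1.** *Let $0=\tau_0\le\tau_1\le\dots\le\tau_m\le\tau$ be finite stopping times, where $m\ge0$. Let $a,\varepsilon>0$ and $0<\delta<1$. Denote by $A$ the event that*
$$\|\langle M\rangle_\tau-\langle M\rangle_{\tau_j}-2^{-j}I\|\le\varepsilon2^{-j/2}\quad(0\le j\le m),\qquad\|L^a_\tau\|\le\varepsilon2^{-m/2}.$$
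*Put*
$$\theta=\varepsilon+a\sqrt{\log(4(m+1)d/\delta)},\qquad\eta^2=2^{-m/2}\theta+(m+1)\theta^2 .$$
*Then an extension of the probability space carries a standard Gaussian vector $G$ and an event $B$ with $P(B)\ge1-\delta$ such that*
$$M_\tau-G\preceq C\eta Z\quad\text{on }A\cap B .$$
*In particular, this one vector $G$ satisfies, for every seminorm $p$ and every $z>0$,*
$$P\big(p(M_\tau-G)>C\eta(Ep(Z)+\sigma(p)z),\ A\big)\le e^{-z^2/2}+\delta .$$

The proof ends with a Gaussian completion of the variance, a standard device; see for instance Belloni and Oliveira (2018). Here the completed sum is exactly Gaussian, because the martingale has first been made continuous.

**Proof.** *Step 1: large jumps.* Let $M''=x1_{\{|x|>a\}}*(\mu-\nu)$ and $M'=M-M''$. Then $|\Delta M'|\le2a$ and $\operatorname{tr}\Delta\langle M'\rangle\le a^2$. Put $\hat x_t=\int x1_{\{|x|>a\}}\nu(\{t\}\times dx)$. By the Cauchy–Schwarz inequality, $\sum_{r\le\cdot}\hat x_r\hat x_r^\top\le xx^\top1_{\{|x|>a\}}*\nu$. Hence $[M'']+\langle M''\rangle\le3L^a$, and Theorem 3.1(ii), with truncation level zero, gives
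$$M''_\tau\preceq\sqrt3\,\eta Z\quad\text{on }A. \tag{5.1}$$

The process $\langle M\rangle-\langle M'\rangle=xx^\top1_{\{|x|>a\}}*\nu+\sum_{r\le\cdot}\hat x_r\hat x_r^\top$ is increasing and bounded by $2L^a$. Put $\tau_{m+1}=\tau$ and $D_j=\langle M'\rangle_{\tau_{j+1}}-\langle M'\rangle_{\tau_j}$. Let $q_j=2^{-j-1}$ for $j<m$, and $q_m=2^{-m}$. Then $A$ is contained in
$$A'=\{\|D_j-q_jI\|\le4\varepsilon2^{-j/2}\text{ for }0\le j\le m\}.$$
It remains to approximate $M'_\tau$ on $A'$.

*Step 2: embedding.* Define stopping times $T_k$ and labels $j_k$, starting from $T_0=0$. If $T_{k-1}=\tau$, put $j_k=m+1$ and $T_k=\tau$. Otherwise let $j_k$ be the index $j$ with $\tau_j\le T_{k-1}<\tau_{j+1}$. In that case let $T_k$ be the minimum of $\tau_{j_k+1}$ and the first $t>T_{k-1}$ at which
$$|M'_t-M'_{T_{k-1}}|\ge a\quad\text{or}\quad\operatorname{tr}(\langle M'\rangle_t-\langle M'\rangle_{T_{k-1}})\ge a^2 .$$
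The paths are càdlàg, so $T_k=\tau$ eventually. Let $\xi_k$ and $\Delta_k$ be the increments of $M'$ and $\langle M'\rangle$ over $(T_{k-1},T_k]$. Then $|\xi_k|\le\rho:=3a$ and $\operatorname{tr}\Delta_k\le2a^2$. Given $\mathcal F_{T_{k-1}}$, the vector $\xi_k$ is centered, and $\xi_k\xi_k^\top$ and $\Delta_k$ have the same mean.

The variables $\zeta_0=j_1$ and $\zeta_k=(\xi_k,\Delta_k,j_{k+1})$ take values in compact spaces. Both $M'_\tau$ and $A'$ are determined by the sequence $\zeta$. We may therefore construct $G$ and $B$ on any space carrying a copy of $\zeta$. The transfer theorem (Kallenberg, 2002, Theorem 6.10) then realizes the joint law of $(\zeta,G,1_B)$ on an extension of the original space.

Generate such a copy recursively. To obtain $\zeta_k$, run the process of Section 4 from the conditional law of $\zeta_k$ given $\zeta_0,\dots,\zeta_{k-1}$, with its time axis compressed onto $[k-1,k]$. This gives a filtration $(\mathcal G_t)$ and a continuous martingale $N$ with $N_k-N_{k-1}=\xi_k$.

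Put $Q_k=\langle N\rangle_k-\langle N\rangle_{k-1}$. Given $\mathcal G_{k-1}$, the matrices $Q_k$ and $\Delta_k$ have the same mean $\Sigma_k$. Both satisfy (4.2) conditionally, the first by Lemma 4.1 and the second because $\|\Delta_k\|\le\rho^2$.

The labels are nondecreasing and predictable. So the steps with label $j$ fill an interval $[t_j,t_{j+1}]$ between finite stopping times, and $N_{t_{m+1}}=M'_\tau$. Let $\widehat D_j$ be the increment of $\langle N\rangle$ over this interval.

*Step 3: the quadratic variation of $N$.* We use Lemma 2.1 of Tropp (2011). It states that $\operatorname{tr}\exp\sum_{k\le n}(X_k-W_k)$ is a supermartingale if the symmetric matrices $X_k$ are adapted, the $W_k$ are predictable, and $\log E(e^{X_k}\mid\mathcal G_{k-1})\le W_k$. Consequently $\sum_{k\le n}(X_k-W_k)\le\ell I$ for all $n$, with probability at least $1-de^{-\ell}$. We take $\ell=\log(4(m+1)d/\delta)$.

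Fix $j\le m$ and put $h=\frac14\min(1,2^{j/2}\theta)$. For $Y_k=Q_k$ or $Y_k=\Delta_k$, and $s=\pm h/\rho^2$, inequality (4.2) gives
$$\log E(e^{sY_k}\mid\mathcal G_{k-1})\le(s+2h|s|)\Sigma_k .$$
Apply the supermartingale bound to the steps with label $j$, in all four cases and for all $j\le m$. We obtain an event $B$ of probability at least $1-\delta$ on which, with $S_j=\sum_{j_k=j}\Sigma_k$,
$$\max\big(\|D_j-S_j\|,\ \|\widehat D_j-S_j\|\big)\le2h\|S_j\|+\rho^2\ell/h .$$
Since $h\le\frac14$, it follows that $\|S_j\|\le2(\|D_j\|+\rho^2\ell/h)$, and then that
$$\|\widehat D_j-D_j\|\le8h\|D_j\|+4\rho^2\ell/h .$$
Now $\rho^2\ell\le9\theta^2$, and $\|D_j\|\le2^{-j}+4\theta2^{-j/2}$ on $A'$. Therefore
$$\|\widehat D_j-q_jI\|<e_j:=160(2^{-j/2}\theta+\theta^2)\quad\text{on }A'\cap B. \tag{5.2}$$

*Step 4: correcting the variance.* We rescale each block to compensate for the errors of the earlier ones. Let $b=K\eta^2$, $r_j=2^{-j}+b$ for $j\le m$, and $r_{m+1}=b$. Thus $r_j-q_j=r_{j+1}$. Put $s_j=\sum_{i<j}e_i/r_{i+1}$. Since $\sum_{i\ge0}2^{-i/2}/(2^{-i-1}+b)\le Cb^{-1/2}$, we have
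$$s_{m+1}\le C\Big(\frac\theta{\sqrt b}+\frac{2^{-m/2}\theta+(m+1)\theta^2}b\Big)\le\frac12$$
for a sufficiently large absolute constant $K$. For $j\le m$ we also have $s_j\le C(2^{j/2}\theta+2^j\theta^2)$, and hence $s_j\le C\min(1,2^{j/2}\theta)$. As $q_j+e_j\le C(2^{-j}+\theta^2)$, this yields
$$\sum_{j=0}^ms_j^2(q_j+e_j)\le C(m+1)\theta^2. \tag{5.3}$$

Let $N^j$ be the increment process of $N$ on $[t_j,t_{j+1}]$, stopped when $\|\langle N^j\rangle\|$ reaches $q_j+e_j$. By (5.2), no stopping occurs on $A'\cap B$. Define recursively
$$P_0=r_0I,\qquad U_j=(P_j/r_j)^{1/2},\qquad P_{j+1}=P_j-U_j\langle N^j\rangle_\infty U_j .$$
The matrix $U_j$ is $\mathcal G_{t_j}$-measurable. All $P_j$ are positive definite, because
$$P_{j+1}=U_j\big(r_jI-\langle N^j\rangle_\infty\big)U_j\ge(r_{j+1}-e_j)U_j^2 .$$
On $A'\cap B$, the same identity and (5.2) place $U_{j+1}^2$ between $(1\mp e_j/r_{j+1})U_j^2$. Hence $(1-s_j)I\le U_j^2\le e^{s_j}I$ there, and so
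$$\|U_j-I\|\le s_j,\qquad P_{m+1}\le2bI\qquad\text{on }A'\cap B. \tag{5.4}$$

The continuous martingale $X=\sum_{j\le m}U_jN^j$ has the bounded quadratic variation $\langle X\rangle_\infty=r_0I-P_{m+1}$. Let $Z'$ be an independent standard Gaussian vector, and put
$$G=r_0^{-1/2}\big(X_\infty+P_{m+1}^{1/2}Z'\big).$$
For every $\lambda\in\mathbb R^d$,
$$Ee^{i\sqrt{r_0}\,\lambda\cdot G}=e^{-r_0|\lambda|^2/2}\,E\exp\big(i\lambda\cdot X_\infty+\tfrac12\lambda^\top\langle X\rangle_\infty\lambda\big)=e^{-r_0|\lambda|^2/2}.$$
Thus $G$ is standard Gaussian. On $A'\cap B$,
$$M'_\tau-G=\sum_{j\le m}(I-U_j)N^j_\infty-P_{m+1}^{1/2}Z'+(\sqrt{r_0}-1)G .$$

Each of the three terms is $\preceq C\eta Z$ on $A'\cap B$. The first is the terminal value of a continuous martingale whose quadratic variation is at most $C\eta^2I$ on that event, by (5.3) and (5.4), so Theorem 3.1(ii) applies. For the second, use (5.4) and Jensen's inequality given $\mathcal G_\infty$. For the third, note that $\sqrt{r_0}-1\le\sqrt b$. Adding (5.1) proves the first assertion, and (3.1) gives the second. $\square$

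**Remark 5.2.** For $m=0$ the target covariance may be singular. In the definition of $A$, replace $I$ by any deterministic $\Sigma$ with $0\le\Sigma\le I$; the conclusion then holds with $G\sim N(0,\Sigma)$.

Indeed, Steps 1–3 give $\|\widehat D_0-\Sigma\|<e_0$ on $A'\cap B$. Stop $N$ when the largest eigenvalue of $\langle N\rangle-\Sigma$ reaches $e_0$, and complete its variance to $\Sigma+e_0I$. The added covariance is at most $2e_0I$ on $A'\cap B$. The resulting Gaussian vector can be written as $G+\sqrt{e_0}\,Z''$ with $Z''$ standard Gaussian.

The first consequence of the theorem is a Lindeberg theorem in which the dimension and the norm are arbitrary.

**Corollary 5.3.** *Let $M^n$ be locally square integrable martingales in $\mathbb R^{d_n}$ and $\tau_n$ finite stopping times. Suppose that $\|\langle M^n\rangle_{\tau_n}-I\|\to0$ in probability, and that for every $\gamma>0$*
$$\big\|xx^\top1_{\{|x|>\gamma/\sqrt{\log(2d_n)}\}}*(\mu^n+\nu^n)_{\tau_n}\big\|\to0\quad\text{in probability}. \tag{5.5}$$
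*Then there are standard Gaussian vectors $G_n$, on extended spaces, such that for every $t>0$*
$$\sup_p\,P\big(p(M^n_{\tau_n}-G_n)>t\,Ep(G_n)\big)\to0,$$
*where $p$ ranges over all seminorms on $\mathbb R^{d_n}$.*

**Proof.** Apply Theorem 5.1 with $m=0$, $\varepsilon=\delta=\gamma_n$ and $a=\gamma_n/\sqrt{\log(2d_n)}$. If $\gamma_n\downarrow0$ slowly enough, then $P(A)\to1$, while $\eta\to0$. Now use (3.2) and Markov's inequality. $\square$

For fixed $d$, Lenglart's inequality shows that (5.5) is the usual Lindeberg condition. The second consequence is a rate.

**Corollary 5.4.** *Let $X_1,\dots,X_n$ be martingale differences in $\mathbb R^d$ with $E_{i-1}X_iX_i^\top=I$ and $|X_i|\le K\sqrt d$, where $n\ge\max(d,2)$. Put $S=n^{-1/2}\sum_iX_i$. Then there is a standard Gaussian vector $G$, on an extended space, such that for all seminorms $p$*
$$Ep(S-G)\le CK\sqrt{d/n}\,(\log n)\,Ep(G).$$

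**Proof.** Necessarily $K\ge1$. Apply Theorem 5.1 to the normalized partial sums with
$$a=\varepsilon=K\sqrt{d/n},\qquad\delta=1/n,\qquad m=\lfloor\log_2n\rfloor,\qquad\tau_j=\lfloor n(1-2^{-j})\rfloor .$$
The event $A$ has probability one, since $L^a=0$ and $1/n\le\varepsilon2^{-m/2}$. Moreover $\eta\le Ca\log n$. The contribution of $B$ is bounded by (3.2). By the Cauchy–Schwarz inequality, its complement contributes at most $2\sigma(p)\sqrt{d\delta}\le Ca\,Ep(G)$. $\square$

## 6. Sharpness

We first show that Theorem 3.1 needs both quadratic variations, in the proportion one to two.

**Proposition 6.1.** *Let $0\le\alpha\le1$, and let $c(a)\to1$ as $a\downarrow0$. Suppose that $Ef(M_\tau)\le Ef(c(a)Z)$ for all convex $f$, whenever $M$ is a real martingale with $|\Delta M|\le a$ and $\alpha[M]_\tau+(1-\alpha)\langle M\rangle_\tau\le1$. Then $\alpha=\frac13$.*

**Proof.** Let $\Pi$ be a standard Poisson process, $M_t=a(\Pi_t-t)$ and $A_t=\alpha\Pi_t+(1-\alpha)t$. Let $\tau$ be the first time that $A_t\ge a^{-2}-1$. Then $A_\tau\le a^{-2}$, so the hypothesis applies.

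For small $|y|$ the equation $e^{y-\alpha\kappa}-1=y+(1-\alpha)\kappa$ has a solution
$$\kappa=\frac{y^2}2+\Big(\frac16-\frac\alpha2\Big)y^3+O(y^4).$$
The process $\exp(y(\Pi_t-t)-\kappa A_t)$ is the likelihood ratio of another Poisson law, under which $\tau$ is also finite. It therefore has mean one at $\tau$, and $a^2\log Ee^{yM_\tau/a}\to\kappa$ as $a\downarrow0$. The hypothesis gives $\kappa\le y^2/2$ for both signs of $y$, so the cubic term vanishes. $\square$

The remaining examples concern Section 5.

**Example 6.2** (the truncation level). Fix $c>0$, let $k\to\infty$ and put $d=\lceil e^{ck}\rceil$. Let each coordinate of $M_\tau$ be a sum of $k$ independent signs divided by $\sqrt k$, with all $dk$ signs revealed one at a time. Then $[M]_\tau=\langle M\rangle_\tau=I$, and (5.5) holds for every $\gamma>\sqrt c$.

By Chernoff's bound, a coordinate exceeds $x\sqrt k$ in absolute value with probability at most $2\exp(-k(x^2/2+x^4/12))$. Choose $x<\sqrt{2c}$ with $x^2/2+x^4/12>c$. Then the maximum norm of $M_\tau$ is at most $x\sqrt k$ with probability tending to one, while that of $G$ is asymptotic to $\sqrt{2ck}$. So Corollary 5.3 fails if (5.5) is assumed for only one $\gamma$, however small. In particular the approximation, unlike the domination, cannot be made independent of the dimension.

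**Example 6.3** (the optional term). Let the coordinates be independent Brownian motions on $[0,1]$. Add to each, independently and at its own fixed time, a symmetric jump of size $\log d$ that occurs with probability $(\log d)^{-3}$. Then $\langle M\rangle_1-I$ and the predictable part of (5.5) both equal $I/\log d$ for large $d$. Yet the maximum norm of $M_1$ is asymptotic to $\log d$. Hence $\mu^n$ cannot be dropped from (5.5).

**Example 6.4** (the rate). Let $d\le n$ be a power of two, and let the $X_i$ be independent and uniform on the rows of a Hadamard matrix and their negatives. Corollary 5.4 applies with $K=1$, and the coordinates of the $X_i$ are $\pm1$. The sum $S$ lies in a rotated copy of the lattice $\sqrt{d/n}\,\mathbb Z^d$. Thus every coupling satisfies $E|S-G|\ge c\sqrt{d/n}\,\sqrt d$ with an absolute constant $c>0$, and its mean error in the maximum norm is at least $c\sqrt{d/n}$. The corollary is therefore optimal up to logarithmic factors in both norms.

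**Example 6.5** (the variance error). Let $0<\varepsilon\le1$. Stop a real Brownian motion at its first visit to $\sqrt\varepsilon\,\mathbb Z$ after time $1$, or at time $1+\varepsilon$ if that comes earlier. The stopped value lies in this lattice with probability at least $P(|Z|\ge1)$. A standard normal variable is within $c\sqrt\varepsilon$ of the lattice with probability $O(c)$. So for $m=0$ the order $\sqrt\varepsilon$ in Theorem 5.1 cannot be improved.

We do not know whether the power of $a$ in the case $m=0$ of Theorem 5.1 is optimal, nor whether the factor $1+a$ in (1.2) can be replaced by $1+o(a)$.

## References

Arnaudon, M., Breton, J.-C., Privault, N., 2008. Convex ordering for random vectors using predictable representation. arXiv:0801.4621.

Barlow, M.T., Jacka, S.D., Yor, M., 1986. Inequalities for a pair of processes stopped at a random time. Proc. London Math. Soc. (3) 52, 142–172.

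Belloni, A., Oliveira, R.I., 2018. A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.

Bonis, T., 2020. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields 178, 827–860.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Cattaneo, M.D., Masini, R.P., Underwood, W.G., 2025. Yurinskii's coupling for martingales. Ann. Statist. 53.

Delyon, B., 2009. Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab. 14, 752–779.

Dzhaparidze, K., van Zanten, J.H., 2001. On Bernstein-type inequalities for martingales. Stochastic Process. Appl. 93, 109–117.

Eldan, R., Mikulincer, D., Zhai, A., 2020. The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. 48, 2494–2524.

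Ethier, S.N., Kurtz, T.G., 1993. Fleming–Viot processes in population genetics. SIAM J. Control Optim. 31, 345–386.

Integrated minimum mean-square error and entropic optimal transport. Preprint, arXiv:2612.49174.

Jacod, J., Shiryaev, A.N., 1987. Limit Theorems for Stochastic Processes. Springer, Berlin.

Kallenberg, O., 2002. Foundations of Modern Probability, 2nd Edition. Springer, New York.

Klein, T., Ma, Y., Privault, N., 2006. Convex concentration inequalities and forward-backward stochastic calculus. Electron. J. Probab. 11, 486–512.

Su, Z.-Y., Sun, X., 2026. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.

Talagrand, M., 1987. Regularity of Gaussian processes. Acta Math. 159, 99–149.

Tropp, J.A., 2011. Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16, 262–270.

van Handel, R., 2025. On the subgaussian comparison theorem. Preprint.

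Zhai, A., 2018. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab. Theory Related Fields 170, 821–845.
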